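\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Loss}{\mathcal L}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Pure Differential Privacy with Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Gaussian random projection compresses a database of $n$ records and $p$
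variables to $m$ records. Zhou, Ligett and Wasserman showed that a small
modification of the output law gives pure differential privacy, provided that
all databases have nearly the same covariance. We remove this proviso and
determine the best privacy obtainable by a modification of total variation
$\beta$. For well-conditioned data with rows of norm at most $R$, the optimal
privacy parameter, when it is below one, is of order
$\frac{R^2}{n}\bigl(\min\{m,\sqrt{mp}\}+\sqrt{m\ln(1/\beta)}+\ln(p/\beta)\bigr)$.
We also bound the privacy loss between two arbitrary covariances by a multiple
of their affine-invariant distance, and show that the best multiple is
asymptotically $\sqrt{mp}+p/2$. As an application, principal component
analysis (PCA) on compressed binary data is private and accurate for
$p=o(n^{2/5})$.
\end{abstract}

\section{Introduction}
An organization that holds confidential records often wishes to publish a
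small synthetic table on which standard statistical methods can be run. Random
projection produces such a table, and the behavior of regression and PCA on it
is well understood. In this work, we ask how private the release can be made
if its distribution must stay essentially that of the random projection, so
that every such analysis remains valid.

To be concrete, the database is an $n\times p$ matrix $X$, and its compression
is $Y=\Phi X$, where $\Phi$ is an $m\times n$ Gaussian matrix. Pure
$\alpha$-differential privacy~\cite{DMNS} asks that replacing one record
change the probability of every event by a factor of at most $e^\alpha$. The
release $\Phi X$ fails this for every $\alpha$, since Gaussian likelihood
ratios are unbounded. We therefore allow its law to be changed by $\beta$ in
total variation, and we look for the smallest $\alpha$.

Zhou, Ligett and Wasserman~\cite{ZLW} gave the first upper bound, with
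$\beta=n^{-2}$, by discarding atypical outputs. They assume that all
covariances lie within $\Delta_{\max}$, entrywise, of one reference matrix,
and that $m\gtrsim\ln 2np$. For covariances that differ by $\Delta$ and have
eigenvalues at least $\lambda$, the bound in their main theorem has leading term
\begin{equation}\label{eq:old}
 p\sqrt{m\ln 2np}\;\|\Delta\|_F/\lambda^2 .
\end{equation}
For well-conditioned data with rows of norm $O(\sqrt p)$, this gives
$\alpha$ of order $(p^2/n)\sqrt{m\ln n}$. We show that the optimal order is
\[
 \frac pn\left(\min\{m,\sqrt{mp}\}+\sqrt{m\ln n}+\ln n\right),
\]
and that it is attained with no reference matrix and no bound on
$\Delta_{\max}$. The upper and lower bounds match without logarithmic gaps.

Discarding outputs cannot give this rate when $m\gg p$
(Remark~\ref{rem:trunc}). Our first mechanism instead makes the tails heavier.
It keeps the Gaussian density while the whitened output has typical singular
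values, and continues it by a power law. Log-concavity of the logarithms of the
singular values lets us begin the power law at the edge of the spectrum, which
yields the sharp constant. For $m<p$ we use a second mechanism, which limits
the influence of each record on the exponent of the density.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:def} fixes
the definitions. Section~\ref{sec:results} states the results.
Section~\ref{sec:mech} constructs the two mechanisms, and
Section~\ref{sec:pca} treats PCA. The longer proofs are in the Appendix.

\subsection{Related Work}\label{sec:related}
Later work on Gaussian compression has concentrated on approximate privacy,
which allows an additive error $\delta$. Blocki et al.~\cite{BBDS} proved such
a guarantee for the unmodified projection. Sheffet~\cite{She} and Lev et
al.~\cite{Lev} sharpened it, obtaining a parameter of order
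$\ell(\sqrt{m\ln(1/\delta)}+\ln(1/\delta))$, where $\ell=R^2/(n\lambda)$.
Private sampling from Gaussians~\cite{IKM,ZYE} is a related problem, also
treated there under approximate privacy. The general conversion to pure privacy
of Lin et al.~\cite{LWMW} takes $\ln(1/\delta)$ at least of the order of the
dimension of the output. Here that dimension is of order $p\min\{m,p\}$, even if
only $Y^TY$ is kept. This route leads to $\ell(p\sqrt m+p^2)$ for $m\ge p$ and to
$\ell mp$ for $m<p$. Our leading terms are $\ell\sqrt{mp}$ and $\ell m$.

The recent work closest in aim is that of Zare Moayedi et al.~\cite{QGEM}. They
imitate \emph{additive} Gaussian noise in total variation under pure privacy, on
average over sub-Gaussian data, by clipping the contribution of each record to
the log density. In our problem the data determine the covariance of the
noise, the log density is not a sum over records, and the guarantee holds for
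each fixed database. Optimal pure-private estimators of the covariance matrix
are given in~\cite{dN,dNM}. They address estimation error and do not reproduce
the law of $\Phi X$. We do not claim a better error for PCA than they provide.

Several ingredients are borrowed. Our first potential is a matrix analogue of
Huber's loss~\cite{Hub}. Our second mechanism is an exponential
mechanism~\cite{MT} whose score is stabilized over subsets of the data, as in
the Lipschitz extensions of~\cite{CD,LRST}; envelopes of densities are used for
pure privacy in~\cite{BCSZ,Fit}. The lower bound on the constant uses
integration by parts against an inverse Wishart prior, in the manner of the
fingerprinting arguments of~\cite{Nar,PH}. The lower bound on the rate uses
packing~\cite{HT}, with a cross-covariance construction as in~\cite{dNM}, and a
guessing argument like that of~\cite{SNJ}. Proposition~\ref{prop:dist} applies
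a known device from locally private sampling~\cite{HBCN,GLA}.

\section{Definitions and preliminaries}\label{sec:def}
A mechanism assigns to each database $X$ a probability measure $Q_X$ on
$\R^{m\times p}$. Let $\Loss(Q,Q')$ be the smallest $a$ such that
$e^{-a}Q'\le Q\le e^aQ'$. Two databases are neighbors if they differ in one row.

\begin{definition}[\textsc{Privacy}~\cite{DMNS,ZLW}]
A mechanism is $\alpha$-differentially private on a set $\Sset$ of databases if
$\Loss(Q_X,Q_{X'})\le\alpha$ for all neighbors $X,X'\in\Sset$. It is
$\alpha$-distributionally private on $\Sset$ if this holds for all pairs in $\Sset$.
\end{definition}

\noindent\textbf{Notation:} The operator, Frobenius and nuclear norms are
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive
universal constants, which may change from line to line. Throughout,
\[
0<\beta\le\tfrac12,\qquad b=\ln(1/\beta),\qquad q=\min\{m,p\},\qquad N=\max\{m,p\}.
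\]

We use the following standard facts. Let $Z$ be an $m\times p$ matrix of
independent $N(0,1)$ entries, with singular values $s_1\ge\dots\ge s_q$.
\begin{enumerate}
\item[(F1)] Each of the events $s_1>\sqrt N+\sqrt q+t$ and
$s_q<\sqrt N-\sqrt q-t$ has probability at most $e^{-t^2/2}$. So does a
deviation by more than $t$, in a given direction, of $s_1$ or $s_q$ from its
median~\cite{DS}.
\item[(F2)] Marginals of log-concave functions are log-concave~\cite{Pre}.
\item[(F3)] For continuous $\Psi\ge0$, we have
$\E\exp\inf_{Z'}\{\Psi(Z')+\frac12\|Z-Z'\|_F^2\}\le\exp\E\Psi(Z)$.
This is the dual form of Talagrand's transport inequality~\cite{BG}.
\end{enumerate}

\section{Probability model and summary of results}\label{sec:results}
Let $X$ have rows $x_1,\dots,x_n$, and put $\Sigma_X=X^TX/n$. Let $P_\Sigma$,
with density $f_\Sigma$, be the law of an $m\times p$ matrix with independent
$N(0,\Sigma)$ rows. If $\Phi$ has independent $N(0,1/n)$ entries, then $\Phi X$
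has law $P_{\Sigma_X}$. We call a mechanism \emph{$\beta$-faithful} on $\Sset$ if
\[
 \TV(Q_X,P_{\Sigma_X})\le\beta\qquad\text{for every }X\in\Sset .
\]
The mechanism of~\cite{ZLW} is $n^{-2}$-faithful. We compare positive definite
matrices in the affine-invariant metric (see~\cite[Chapter 6]{Bha})
\[
 V(\Sigma,\Sigma')=\sum_{j=1}^p\bigl|\ln\lambda_j(\Sigma^{-1}\Sigma')\bigr| .
\]

\begin{proposition}\label{prop:V}
If $\Sigma,\Sigma'\succeq\lambda I$, then
$V(\Sigma,\Sigma')\le\|\Sigma-\Sigma'\|_*/\lambda$. If $X,X'$ are neighbors and
the leverages $x_i^T(X^TX)^{-1}x_i$ of both are at most $\ell<1$, then
$V(\Sigma_X,\Sigma_{X'})\le-2\ln(1-\ell)$.
\end{proposition}
\begin{proof}
Let $\Sigma'-\Sigma=\Delta_+-\Delta_-$ be the decomposition into positive and
negative parts. By monotonicity of eigenvalues, the positive logarithms in $V$
sum to at most $\ln\det(I+\Sigma^{-1}\Delta_+)\le\tr\Delta_+/\lambda$. For
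neighbors, let $M$ be the contribution of the common rows to the covariance.
The same sum is at most $\ln\det(M^{-1}\Sigma_{X'})\le-\ln(1-\ell)$. Exchanging
the two matrices bounds the negative logarithms.
\end{proof}

Our first main result replaces~\eqref{eq:old} by a bound that holds for every
pair of covariances. It is proved in Section~\ref{sec:mech}.

\begin{theorem}\label{thm:metric}
Let $m,p\ge1$ and $r\ge\sqrt p+8+2\sqrt{2b}$. Procedure~\ref{proc:spec} defines
laws $Q_\Sigma$ such that, for all positive definite $\Sigma$ and $\Sigma'$,
\[
 \TV(Q_\Sigma,P_\Sigma)\le\beta,\qquad
 \Loss(Q_\Sigma,Q_{\Sigma'})\le K\,V(\Sigma,\Sigma'),\qquad K=r\sqrt m+r^2/2 .
\]
If also $r\ge12\sqrt p$, then $Q_\Sigma$ can be sampled exactly in expected
polynomial time, in real arithmetic.
\end{theorem}

For $\beta=n^{-2}$ and $m\ge p+\ln n$, the loss is
$O(\sqrt{m(p+\ln n)}\,\|\Delta\|_*/\lambda)$. The columns in~\cite{ZLW} are
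normalized, so that $\lambda\le1$, and this is never of larger order
than~\eqref{eq:old}. For neighbors $\Delta$ has rank at most two, and the bound
is smaller by a factor of order at least $\sqrt{p\min\{p,\ln n\}}$. The theorem
also covers compression with added Gaussian noise. Applied to
$\Sigma_X+\sigma^2I$, it gives $\alpha=2KR^2/(n\sigma^2)$ on all databases with
rows of norm at most $R$.

The constant $K$ is asymptotically the best possible among mechanisms that
depend on the data through its covariance. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $K^*$ be the infimum of all $K$ for which some family $(Q_\Sigma)$ satisfies
$\TV(Q_\Sigma,P_\Sigma)\le\beta$ and
$\Loss(Q_\Sigma,Q_{\Sigma'})\le KV(\Sigma,\Sigma')$ for all $\Sigma,\Sigma'$.
If $p\to\infty$, $\beta\to0$ and $b=o(p)$, with $m$ varying arbitrarily, then
\[
 K^*=(1+o(1))\left(\sqrt{mp}+p/2\right).
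\]
\end{theorem}

We next allow the mechanism to use the whole database. As in~\cite{ZLW}, the
eigenvalues are taken to be of the same order. After a common rescaling, let
\[
 \Sset_n(R,\kappa)=\{X\in\R^{n\times p}:\ \|x_i\|\le R\text{ for all }i,\
 I\preceq\Sigma_X\preceq\kappa I\},\qquad \ell=R^2/n .
\]

\begin{theorem}\label{thm:rate}
Let $\alpha^*$ be the infimum of all $\alpha$ for which some mechanism is
$\beta$-faithful and $\alpha$-differentially private on $\Sset_n(R,\kappa)$. Put
\[
 \Gamma=\min\{m,\sqrt{mp}\}+\sqrt{m\ln(1/\beta)}+\ln(p/\beta).
\]
Then $\alpha^*\le C_\kappa\,\ell\,\Gamma$, where $C_\kappa$ depends only on
$\kappa$ and can be taken universal when $m\ge p$. Conversely, there is a
universal $\beta_0>0$ such that, if $\beta\le\beta_0$, $\kappa\ge2$ and
$4p\le R^2\le n$, then $\alpha^*\ge c\min\{1,\ell\,\Gamma\}$.
\end{theorem}

The upper bound is proved in Section~\ref{sec:mech} and the lower bound in
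Appendix~\ref{app:lower}. Note that the class is empty unless $R^2\ge p$, and
that it does not impose the column normalization of~\cite{ZLW}. The mechanism
is efficient for $m\ge p$. For $m\ll p$ we do not know how to attain the rate in
polynomial time.

For distributional privacy with $\alpha=o(1)$, the sufficient condition
in~\cite{ZLW} is $\Delta_{\max}=o(1/(p^2\sqrt{m\ln2np}))$. A simpler argument,
given in Appendix~\ref{app:dist}, gains a factor $p$ here.

\begin{proposition}\label{prop:dist}
Suppose that $\|\Sigma_X-\Sigma_1\|_F\le F\lambda_{\min}(\Sigma_1)$ for all
$X\in\Sset$, where $\Sigma_1\succ0$ and $F\le1/2$. Then some $\beta$-faithful
mechanism is $\alpha$-distributionally private on $\Sset$ with
$\alpha\le C(F\sqrt{mb}+Fb+mF^2)$. In particular, if $\beta=n^{-2}$,
$m\gtrsim\ln n$ and $\lambda_{\min}(\Sigma_1)\gtrsim1$, then
$\Delta_{\max}=o(1/(p\sqrt{m\ln n}))$ suffices for $\alpha=o(1)$.
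\end{proposition}

Finally, we return to the binary example of~\cite{ZLW}, where the range
obtained is $p=o((n/\ln n)^{1/4})$.

\begin{corollary}\label{cor:pca}
Fix $\lambda>0$, and let $\Sset$ consist of all $X\in\{-1,1\}^{n\times p}$ with
$\Sigma_X\succeq\lambda I$. If $p=o(n^{2/5})$, then for some $m=o(n)$ there is an
efficient $n^{-2}$-faithful mechanism that is $o(1)$-differentially private on
$\Sset$ and satisfies $\|Y^TY/m-\Sigma_X\|_F\to0$ in probability, uniformly on $\Sset$.
\end{corollary}

\section{Differential privacy without a bound on $\Delta_{\max}$}\label{sec:mech}
We describe two modifications of the output law. The first acts on the singular
values of the whitened output.

\begin{procedure}[\textsc{Power-law tails for singular values}]\label{proc:spec}
Put $a_+=\sqrt m+r$ and $a_-=(\sqrt m-r)_+$. Let $\clip(w)$ be the point of
$[a_-^2,a_+^2]$ nearest to $w$. Let $v$ be the $C^1$ function that equals $w/2$
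on this interval and satisfies $2wv'(w)=\clip(w)$ for all $w>0$. Define
\[
 h(Z)=(2\pi)^{-mp/2}\exp\{-\tr v(Z^TZ)\},\qquad Z\in\R^{m\times p}.
\]
Draw $Z$ with density proportional to $h$, independently of the data, and
release $Y=Z\Sigma^{1/2}$. The law of $Y$ is $Q_\Sigma$.
\end{procedure}

If $a_->0$, then $m>p$ and $Z^TZ$ is invertible almost everywhere, so $h$ is
well defined. Since $v(w)\le w/2$, we have $h\ge f_I$. The next two lemmas are
proved in Appendices~\ref{app:mass} and~\ref{app:sample}.

\begin{lemma}\label{lem:mass}
If $r\ge\sqrt p+8+2\sqrt{2b}$, then $\int h\le1+\beta$.
\end{lemma}

\begin{lemma}\label{lem:sample}
If in addition $r\ge12\sqrt p$, then $Z$ can be drawn by rejection sampling,
with rounds that take polynomial time and succeed with probability at least $0.96$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Lemma~\ref{lem:mass} gives $Q_\Sigma\ge P_\Sigma/(1+\beta)$, and hence the bound
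on total variation. The function $h$ is orthogonally invariant, so
$Y\sim Q_\Sigma$ implies $YM\sim Q_{M^T\Sigma M}$ for invertible $M$. We may thus
assume that $\Sigma=I$ and $\Sigma'=e^\Lambda$, where $\Lambda$ is diagonal and
$\|\Lambda\|_*=V(\Sigma,\Sigma')$. Fix $Y$ of full rank and put
$W_t=e^{-t\Lambda/2}Y^TYe^{-t\Lambda/2}$. Up to a constant, the log density of
$Q_{e^{t\Lambda}}$ at $Y$ is $-\frac{mt}2\tr\Lambda-\tr v(W_t)$. Its derivative in $t$ is
\[
 -\tfrac m2\tr\Lambda+\tr\bigl(\Lambda W_tv'(W_t)\bigr)
 =\tfrac12\tr\bigl[\Lambda(\clip(W_t)-mI)\bigr].
\]
Since $a_+^2-m=2K$ and $m-a_-^2\le2K$, this is at most $K\|\Lambda\|_*$ in
absolute value. Integrating over $t\in[0,1]$ bounds the loss. The last claim is
Lemma~\ref{lem:sample}.
\end{proof}

This procedure costs at least $p/2$ per unit of distance, however small $m$ is.
The second procedure avoids that cost by comparing $X$ only with databases
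obtained by deleting rows.

\begin{procedure}[\textsc{Stabilization over subsets of rows}]\label{proc:rows}
Fix $L>0$. For $T\subseteq\{1,\dots,n\}$, let
$A_T=\frac1n\sum_{i\notin T}x_ix_i^T$, and let $\Pi_T$ be the spectral projector
of $A_T$ for the eigenvalues in $[0,1/2]$. Put
\[
 H_T(Y)=\tfrac12\tr\bigl(Y(A_T+\Pi_T)^{-1}Y^T\bigr),\qquad
 \bar H_X(Y)=\min_T\max_{T'\supseteq T}\bigl\{H_{T'}(Y)+2L|T|-L|T'|\bigr\}.
\]
Release $Y$ with density proportional to $\exp\{-\bar H_X(Y)\}$.
\end{procedure}

The following theorem is proved in Appendix~\ref{app:rows}.

\begin{theorem}\label{thm:rows}
Procedure~\ref{proc:rows} is $4L$-differentially private on all of
$\R^{n\times p}$. It is $\beta$-faithful on $\Sset_n(R,\kappa)$ when
$L=21\kappa\ell\,\bigl(2m+4\ln(84\kappa p/\beta)\bigr)$.
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Neighbors in $\Sset_n(R,\kappa)$ have $V\le2\ell$, by Proposition~\ref{prop:V}.
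For $m\ge p$, use Theorem~\ref{thm:metric} with $r=12\sqrt p+2\sqrt{2b}$. Then
$K\le C(\sqrt{mp}+\sqrt{mb}+p+b)\le C\Gamma$. For $m<p$, use Theorem~\ref{thm:rows}.
\end{proof}

\section{Proof of Corollary~\ref{cor:pca}}\label{sec:pca}
Use Theorem~\ref{thm:metric} with $\beta=n^{-2}$ and $r=12\sqrt p+2\sqrt{2b}$.
Every row has squared norm $p$, so
\[
 \alpha\le\frac{2Kp}{n\lambda}\le\frac{Cp}{n\lambda}
 \left(\sqrt{m(p+\ln n)}+p+\ln n\right).
\]
If $p=o(n^{2/5})$, then $p^2\sqrt{p+\ln n}=o(n)$. We can therefore let
$m/p^2\to\infty$ so slowly that $\alpha\to0$ and $m=o(n)$. Put
$B=Y^TY/m-\Sigma_X$. Under $P_{\Sigma_X}$,
\[
 \E\|B\|_F^2=\bigl((\tr\Sigma_X)^2+\tr\Sigma_X^2\bigr)/m\le2p^2/m .
\]
Markov's inequality and faithfulness finish the proof.\qed

\medskip
This is the accuracy criterion for PCA in~\cite{ZLW}, here met with probability
tending to one. By the perturbation bound of~\cite{ZB} used there, it implies
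that the projector onto the leading eigenvectors is estimated consistently in
Frobenius norm whenever the corresponding eigenvalue gap stays bounded below.

\appendix
\section{Proof of Lemma~\ref{lem:mass}}\label{app:mass}
We begin with a one-dimensional fact.

\begin{lemma}\label{lem:tail}
Let $\gamma:\R\to(0,\infty)$ be log-concave, and let $x_0<x_1<x_2$ satisfy
$x_1-x_0\le J(x_2-x_1)$. Suppose that $\int_{x_0}^{x_1}\gamma\ge1/3$,
$\int_{x_1}^{x_2}\gamma\le\eps$ and $3eJ\eps\le1$. Then
$\int_{x_2}^\infty\gamma\le(1+J)\eps$.
\end{lemma}
\begin{proof}
Put $d=x_2-x_1$. There are $y_0\in[x_0,x_1]$ and $y_1\in[x_1,x_2]$ with
$\gamma(y_0)\ge1/(3Jd)$ and $\gamma(y_1)\le\eps/d\le\gamma(y_0)/e$. Since
$y_1-y_0\le(1+J)d$, concavity gives
$\gamma(y)\le(\eps/d)\exp\{-(y-y_1)/((1+J)d)\}$ for $y\ge y_1$. Now integrate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Lebesgue measure on $\R^{m\times p}$ induces on the singular values a multiple
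of $\prod_js_j^{N-q}\prod_{i<j}(s_i^2-s_j^2)\,ds$. In the coordinates
$u_j=\ln s_j$, the measure $h(Z)\,dZ$ therefore has density proportional to
\begin{equation}\label{eq:logdens}
 \prod_{j=1}^q\exp\{Nu_j-v(e^{2u_j})\}\prod_{i<j}\sinh(u_i-u_j),
 \qquad u_1>\dots>u_q .
\end{equation}
The derivative of $v(e^{2u})$ is $\clip(e^{2u})$, which is nondecreasing, and
$\ln\sinh$ is concave. Hence~\eqref{eq:logdens} is log-concave. The same holds for
the function $h_+$ defined like $h$ with $a_-$ replaced by $0$. Note that
$f_I\le h_+\le h$.

Put $t=3+\sqrt{2b}$ and $\eta=e^{-t^2/2}$. Then $r\ge\sqrt p+2+2t$ and
$3e(3+2t)\eta\le1$. Let $\mu_+$ and $\mu_-$ be the medians of $s_1$ and $s_q$
under $P_I$. By (F1), $\mu_++2t\le a_+$, and $\mu_--2t\ge a_-$ if $a_->0$. Also
$\mu_+\ge1/2$, because $s_1\ge|Z_{11}|$.

\emph{The upper tail.} Let $\gamma$ be the marginal density of $u_1$ under
$h_+(Z)\,dZ$. It is log-concave by (F2), and finite because $h_+/f_I$ is bounded
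when $s_1$ is bounded. Take $x_k=\ln(\mu_++kt)$ and $J=1+2t$. Bernoulli's
inequality gives $(1+t/(\mu_++t))^J\ge1+t/\mu_+$, that is,
$x_1-x_0\le J(x_2-x_1)$. On $\{u_1\le x_2\}$ we have $h_+=f_I$. By (F1), the two
integrals in Lemma~\ref{lem:tail} are thus at least $1/2-\eta$ and at most
$\eta$, respectively. Hence
\[
 \int(h_+-f_I)\le(2+2t)\eta .
\]

\emph{The lower tail.} If $a_-=0$, then $h=h_+$. Otherwise let $\gamma$ be the
marginal density of $-u_q$ under $h(Z)\,dZ$. It is log-concave, and finite because
$h/h_+$ is bounded when $s_q$ is bounded away from zero. Take
$x_k=-\ln(\mu_--kt)$ and $J=1$. On $\{-u_q\le x_2\}$ we have $h=h_+$. The two
integrals are now at least $1/2-\eta$ and at most $\eta+(2+2t)\eta$.
Lemma~\ref{lem:tail} gives $\int(h-h_+)\le2(3+2t)\eta$.

Altogether, with $x=\sqrt{2b}$,
\[
 \int h-1\le(8+6t)\eta=(26+6x)e^{-9/2-3x}\beta\le\beta .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
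The singular vectors of $Z$ are Haar distributed and independent of the singular
values. It suffices to draw the numbers $u_j=\ln(s_j/\sqrt N)$, listed in random
order. By~\eqref{eq:logdens}, the functions $f_I$ and $h$ induce densities
\[
 f^*(u)=c_*\prod_je^{-U(u_j)}\prod_{i<j}\sinh|u_i-u_j|,\qquad
 h^*(u)=c_*\prod_je^{-\widetilde U(u_j)}\prod_{i<j}\sinh|u_i-u_j|
\]
with the same constant $c_*$. Here $U(x)=N(e^{2x}-1-2x)/2$. The function
$\widetilde U$ is convex and equals $U$ on the interval
$\mathcal I=\{x:a_-\le\sqrt Ne^x\le a_+\}$, which contains $0$.

Put $\delta=\sqrt{q/N}\le1$. We claim that
\begin{equation}\label{eq:Ubounds}
 U(x)\le3q\ \text{ if }|x|\le\delta;\qquad
 |x|\ge2\delta\ \text{ and }\ \widetilde U(x)\ge6q|x|/\delta\ \text{ if }x\notin\mathcal I .
\end{equation}
The first bound follows from $U(x)\le3Nx^2$ on $[-1,1]$. At the right endpoint of
$\mathcal I$ we have $e^x\ge1+11\delta$. Thus $x\ge\delta\ln12$ and
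$U(x)/x\ge N(e^x-1)\ge11N\delta$. If the left endpoint is finite, it has
$e^x\le1-12\delta$. Thus $|x|\ge12\delta$ and $U(x)/|x|\ge N(1-e^x)/2\ge6N\delta$.
Since $N\delta=q/\delta$ and $\widetilde U(0)=0$, convexity gives~\eqref{eq:Ubounds}.

Let $\rho(x)=(2\delta)^{-1}\exp\{6q-4q|x|/\delta\}\mathbf 1\{|x|\ge2\delta\}$. Its
integral is $\rho_0=e^{-2q}/(4q)$. In one round, draw $u'\sim f^*$ from a Gaussian
matrix. Form a set $T$ by including each index independently with probability
$\rho_0/(1+\rho_0)$. Draw $u_j\sim\rho/\rho_0$ independently for $j\in T$, and put
$u_j=u'_j$ otherwise. For $j\in T$, write $i\prec j$ if $i\notin T$ or $i<j$, and
define the probability density
\[
 \nu_j(y)=I_j^{-1}\mathbf 1\{|y|\le\delta\}\prod_{i\prec j}\min\{1,|y-u'_i|/\delta\}.
\]
The normalizer $I_j$ is the integral of a piecewise polynomial, so it can be
computed in polynomial time. Jensen's inequality gives $I_j\ge2\delta e^{-q}$.
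Accept $u$ with probability
\begin{equation}\label{eq:accept}
 \mathbf 1\bigl\{T=\{j:u_j\notin\mathcal I\}\bigr\}\,
 \frac{h^*(u)}{f^*(u')}\prod_{j\in T}\frac{\nu_j(u'_j)}{\rho(u_j)} .
\end{equation}

We check that~\eqref{eq:accept} is at most one. For $y>0$ and $d\ge0$,
\[
 \frac{\sinh(y+d)}{\sinh y}\min\{1,y/\delta\}
 \le e^d(1+d/y)\min\{1,y/\delta\}\le e^{2d/\delta}.
\]
Apply this to each pair $\{i,j\}$ that meets $T$, with $y=|u_i'-u_j'|$ and
$d=|u_i-u_i'|+|u_j-u_j'|$. Each such pair occurs exactly once in
$\prod_{j\in T}\nu_j$. We may assume $|u'_j|\le\delta$ for $j\in T$.
By~\eqref{eq:Ubounds}, the quantity~\eqref{eq:accept} is then at most
\[
 \prod_{j\in T}\frac{\exp\{2q(|u_j|+\delta)/\delta+3q-6q|u_j|/\delta+q\}}
 {2\delta\rho(u_j)}=1 .
\]
The proposal $(T,u',u_T)$ has density
$(1+\rho_0)^{-q}f^*(u')\prod_{j\in T}\rho(u_j)$. Multiply it by~\eqref{eq:accept},
and integrate out the $u'_j$, $j\in T$, in decreasing order of $j$. The accepted
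point has subprobability density $(1+\rho_0)^{-q}h^*(u)$. Its mass is at least
$e^{-q\rho_0}>0.96$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Put $K_0=\sqrt{mp}+p/2$, so that $m+2K_0=(\sqrt m+\sqrt p)^2$. The upper bound is
Theorem~\ref{thm:metric} with the smallest admissible $r$.

For the lower bound, let $(Q_\Sigma)$ be any family that attains $K$. We can
choose densities $g_\Sigma=dQ_\Sigma/dQ_I$ with
$|\ln g_\Sigma(Y)-\ln g_{\Sigma'}(Y)|\le KV(\Sigma,\Sigma')$ for every $Y$. To do
so, choose them on a countable dense set of matrices, redefine them on one null
set, and extend by continuity.

Let $G$ be a $p\times p$ standard Gaussian matrix and $\Sigma=(G^TG)^{-1}$. Given
$G$, draw $Y$ from $P_\Sigma$ or from $Q_\Sigma$, and write $\E_P$ or $\E_Q$ for
the joint expectation. The two joint laws are within $\beta$ in total variation.
Put $W=GY^TYG^T$. It has rank at most $q$, and it is a standard Wishart matrix
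under the first law.

Fix $\eps\in(0,1/4)$. Let $\psi$ be smooth, with $0\le\psi'\le1/(\eps K_0)$, equal
to $0$ below $m+2(1-2\eps)K_0$ and to $1$ above $m+2(1-\eps)K_0$. For fixed $Y$,
define a vector field and a statistic by
\[
 \xi(G)=\psi(W)G,\qquad S=\dv\xi-\langle G,\xi\rangle .
\]

\emph{The size of $S$.} The derivative of $\xi$ in the direction $MG$ is
$\bigl(D\psi(W)[MW+WM^T]+\psi(W)M\bigr)G$. Take the trace of this map in an
eigenbasis of $W$, with eigenvalues $w_j$. This gives
\[
 \dv\xi=p\tr\psi(W)+\sum_{i,j}(1+\mathbf 1\{i=j\})\,w_j\,
 \frac{\psi(w_i)-\psi(w_j)}{w_i-w_j},
\]
where the quotient means $\psi'(w_j)$ if $w_i=w_j$. At most $pq$ terms of the sum
are nonzero. If $w_j\le2(m+2K_0)$, then $w_j$ times the quotient is at most
$2(m+2K_0)/(\eps K_0)$. For larger $w_j$ it is at most $2$, since the quotient
vanishes unless $w_i\le w_j/2$. Using $p(m+2K_0)\le4K_0^2$ and $p\le2K_0$, we get
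$0\le\dv\xi\le CqK_0/\eps$. Also $0\le\langle G,\xi\rangle\le q\|G\|^2$, and
$\E\|G\|^4\le Cp^2$ under both laws. Thus $S$ has $L^2$ norm at most $CqK_0/\eps$
under both laws. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Sdiff}
 |\E_PS-\E_QS|\le C\sqrt\beta\,qK_0/\eps .
\end{equation}

\emph{Integration by parts.} Let $\partial_\xi$ denote differentiation in $G$
along $\xi$. Gaussian integration by parts for each $Y$, followed by integration
over $Y$, gives
\[
 \E_PS=-\E_P\,\partial_\xi\ln f_\Sigma(Y),\qquad
 \E_QS=-\E_Q\,\partial_\xi\ln g_\Sigma(Y).
\]
To justify this, note that motion along $\xi$ changes $\Sigma$ at speed
$2\tr\psi(W)\le2q$ in the metric $V$. Insert the cutoff
$\min\{1,(2-V(I,\Sigma)/k)_+\}$. It is compactly supported in the invertible
matrices, where the densities are locally Lipschitz in $G$. Its derivative along
$\xi$ is at most $2q/k$ in absolute value. Let $k\to\infty$ and use dominated
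convergence.

Up to a constant, $\ln f_\Sigma(Y)=m\ln|\det G|-\frac12\tr W$. Put
$\tau=\E_P\tr\psi(W)/q$. The two identities yield
\[
 \E_PS=\E_P\tr[\psi(W)(W-mI)]\ge2(1-2\eps)K_0q\tau,\qquad
 \E_QS\le2K\,\E_Q\tr\psi(W)\le2Kq(\tau+\beta).
\]
Together with~\eqref{eq:Sdiff}, they imply
\begin{equation}\label{eq:Kratio}
 K/K_0\ge\frac{(1-2\eps)\tau-C\sqrt\beta/\eps}{\tau+\beta}.
\end{equation}

\emph{Eigenvalues near the edge.} We show that $\liminf\tau>0$. Pass to a
subsequence along which $m/p$ converges in $[0,\infty]$. If the limit is $0$, then
by (F1) all nonzero eigenvalues of $W$ are $(1+o(1))p$ in probability. Since
$\psi=1$ above $(1-\eps+o(1))p$, we get $\tau\to1$. Otherwise $q\to\infty$. The
empirical law of the $q$ nonzero eigenvalues, centered by $N$ and divided by
$\sqrt{mp}$, then converges to a deterministic law. The right endpoint of its
support is $\lim(m+2K_0-N)/\sqrt{mp}$. This is the Marchenko--Pastur
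theorem~\cite{MP} when $m/p$ has a finite limit, and the semicircle law
of~\cite{BY} when $m/p\to\infty$. As $\psi=1$ above $m+2K_0-2\eps\sqrt{mp}$, we
again get $\liminf\tau>0$.

Since $\beta\to0$, inequality~\eqref{eq:Kratio} gives $\liminf K/K_0\ge1-2\eps$.
Finally let $\eps\to0$.\qed

\section{Proof of Theorem~\ref{thm:rows}}\label{app:rows}
Taking $T'=T$ in the maximum, or $T=\emptyset$ in the minimum, shows that
\begin{equation}\label{eq:sandwich}
 \min_T\{H_T+L|T|\}\le\bar H_X\le\max_T\{H_T-L|T|\}.
\end{equation}
Each $H_T$ is a positive definite quadratic form, so $e^{-\bar H_X}$ is integrable.

\emph{Privacy.} Let $F(T)$ be the inner maximum in the definition of $\bar H_X$.
Then $F(T\cup\{i\})\le F(T)+2L$, and so
\[
 \bar H_X\le\min_{T\ni i}F(T)\le\bar H_X+2L .
\]
The middle term does not depend on $x_i$. Thus $|\bar H_X-\bar H_{X'}|\le2L$ for
neighbors. The normalizing constants contribute at most another $2L$ to the loss.

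\emph{The effect of deleting rows.} Now let $X\in\Sset_n(R,\kappa)$ and
$A=\Sigma_X$. Since $\Pi_\emptyset=0$, the density $f_A$ is proportional to
$e^{-H_\emptyset}$. Put $z_i=x_i/\sqrt n$, $Z=YA^{-1/2}$ and $U=YA^{-1}$, and define
\[
 \omega_i=\sum_{j\ge0}2^{-j-1}\|UA^{-j}z_i\|^2,\qquad
 \omega_T=\sum_{i\in T}\omega_i,\qquad
 \Psi(Z)=\sum_{i=1}^n(21\kappa\omega_i-L)_+ .
\]
Fix $T$, and write $\Pi=\Pi_T$ and $D=A-A_T=\sum_{i\in T}z_iz_i^T$. Since
$0\preceq D\preceq\kappa I$, every matrix $M$ with $p$ columns satisfies
\begin{equation}\label{eq:MD}
 \|MD\|_F^2\le\kappa\sum_{i\in T}\|Mz_i\|^2 .
\end{equation}
The matrices $\Pi$ and $A_T$ commute, so $\Pi=A^{-1}D\Pi+A^{-1}\Pi(A_T\Pi)$. Here
$\|A^{-1}\|\le1$ and $\|A_T\Pi\|\le1/2$. Iteration gives
$\Pi=\sum_{j\ge1}A^{-j}D\Pi(A_T\Pi)^{j-1}$. By Jensen's inequality and~\eqref{eq:MD},
\begin{equation}\label{eq:UPi}
 \|U\Pi\|_F^2\le\Bigl(2\sum_{j\ge1}2^{-j}\|UA^{-j}D\|_F\Bigr)^2\le8\kappa\omega_T .
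\end{equation}

Put $B=A_T+\Pi$, so that $B\succeq I/2$ and $A-B=D-\Pi$. The resolvent identity gives
\begin{align*}
 H_T-H_\emptyset
 &=\tfrac12\tr\Bigl(U\bigl[(D-\Pi)+(D-\Pi)B^{-1}(D-\Pi)\bigr]U^T\Bigr)\\
 &\le\tfrac12\tr(UDU^T)+2\|UD\|_F^2+2\|U\Pi\|_F^2
 \le(1+4\kappa+16\kappa)\omega_T\le21\kappa\omega_T .
\end{align*}
By~\eqref{eq:sandwich}, it follows that
\begin{equation}\label{eq:up}
 \bar H_X-H_\emptyset\le\Psi(Z).
\end{equation}

For the other direction, put $M=A^{-1/2}\Pi A^{-1/2}$. By~\eqref{eq:UPi}, we have
$\Psi(Z')\ge\frac12\tr(Z'MZ'^T)-L|T|$ for every $Z'$. Minimizing a quadratic gives
\begin{align*}
 \inf_{Z'}\bigl\{\Psi(Z')+\tfrac12\|Z-Z'\|_F^2\bigr\}
 &\ge\tfrac12\tr\bigl(Z[I-(I+M)^{-1}]Z^T\bigr)-L|T|\\
 &=H_\emptyset-\tfrac12\tr\bigl(Y(A+\Pi)^{-1}Y^T\bigr)-L|T|
 \ \ge\ H_\emptyset-H_T-L|T| ,
\end{align*}
where the last step uses $B\preceq A+\Pi$. This holds for every $T$. Under $P_A$
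the matrix $Z$ is standard Gaussian, so~\eqref{eq:sandwich} and (F3) imply
\begin{equation}\label{eq:down}
 \E\exp\{H_\emptyset-\bar H_X\}\le\exp\E\Psi(Z).
\end{equation}

\emph{Total variation.} Put $\ell_i=z_i^TA^{-1}z_i$, so that $\ell_i\le\ell$ and
$\sum_i\ell_i=p$. Each $\|UA^{-j}z_i\|^2$ is a $\chi_m^2$ variable multiplied by
$z_i^TA^{-2j-1}z_i\le\ell_i$. Write $L=21\kappa\ell\tau$. By convexity,
$\E(\omega_i-\ell\tau)_+\le\ell_i\E(\chi_m^2-\tau)_+$. Since $x_+\le2e^{x/4}$ and
$\E e^{\chi_m^2/4}\le e^{m/2}$,
\[
 \E\Psi(Z)\le42\kappa p\,e^{m/2-\tau/4}=\beta/2 .
\]
By~\eqref{eq:up} and~\eqref{eq:down}, $dQ_X/dP_A\ge e^{-\Psi-\beta/2}$. Therefore
\[
 \TV(Q_X,P_A)=\E(1-dQ_X/dP_A)_+\le\E\Psi+\beta/2\le\beta .
\]
This completes the proof.\qed

\section{Proof of the lower bound in Theorem~\ref{thm:rate}}\label{app:lower}
Fix a mechanism that is $\beta$-faithful and $\alpha$-differentially private on
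$\Sset_n(R,\kappa)$. Let $k_0=\lceil1/\ell\rceil$. The hypotheses give
$2pk_0\le n$. Start from the database with $k_0$ copies of $\sqrt{n/k_0}\,e_j$ for
each $j\le p$ and all other rows zero. Its covariance is $I$, and we call its
output law $Q_0$. Reserve $p$ blocks of $k_0$ zero rows.

Let $0<\theta\le1$ and $k=\lceil\theta/\ell\rceil$. Let $\zeta_1,\dots,\zeta_p$ be
vectors of norm at most one with $\sum_j\zeta_j\zeta_j^T\preceq I$. Writing $k$
copies of $\sqrt{n\theta/k}\,\zeta_j$ into block $j$, for each $j$, gives a
database with covariance $I+\theta\sum_j\zeta_j\zeta_j^T$. Any one $\zeta_j$ can be
set to zero by $k$ row changes, all within $\Sset_n(R,2)$. Doing so changes the
output law by a factor of at most $e^{\alpha_\theta}$, where
$\alpha_\theta=\alpha\lceil\theta/\ell\rceil$. Note that
\begin{equation}\label{eq:reduce}
 \alpha\ge\tfrac12\min\{\alpha_\theta,\ \ell\alpha_\theta/\theta\}.
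\end{equation}
We make three choices of $\theta$ and the $\zeta_j$; vectors not mentioned are zero.
We also use the likelihood ratio of $(1+\theta)\chi^2_m$ to $\chi_m^2$. It is
increasing, so
\begin{equation}\label{eq:LR}
 \Pp\bigl((1+\theta)\chi_m^2>x\bigr)\ge(1+\theta)^{-m/2}
 \exp\Bigl\{\frac{\theta x}{2(1+\theta)}\Bigr\}\,\Pp(\chi_m^2>x).
\end{equation}

\emph{Step 1: the term $\sqrt{mb}+b$.} Define $y$ by $\Pp(\chi_m^2>m+y)=\beta$. We
first check that $y\ge c(\sqrt{mb}+b)$ when $\beta_0$ is small. If $b\ge2m$, then
$\Pp(\chi_m^2>b)\ge\Pp(\chi_1^2>b)\ge e^{-b}$, so $y\ge b/2$. If $b<2m$, put
$s=\sqrt{b/(4m)}$. By Chebyshev's inequality, $(1+s)\chi_m^2$ exceeds $m+ms/2$ with
probability at least $1-96/b\ge1/2$. Its likelihood ratio to $\chi_m^2$ has second
moment $(1-s^2)^{-m/2}\le e^{b/4}$. The Cauchy--Schwarz inequality gives
$\Pp(\chi^2_m>m+ms/2)\ge e^{-b/4}/4\ge\beta$, so $y\ge\sqrt{mb}/4$.

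In particular, we may assume that $y\ge10\sqrt m$. Take $\theta=8/y$ and
$\zeta_1=e_1$, and consider the event $\|Ye_1\|^2>m+y$. The factor in~\eqref{eq:LR}
is at least $\exp\{\theta y/4-m\theta^2/2\}\ge5$. By faithfulness, the event has
probability at least $4\beta$ for this database and at most $2\beta$ under $Q_0$.
Thus $\alpha_\theta\ge\ln2$, and~\eqref{eq:reduce} gives
$\alpha\ge c\min\{1,\ell(\sqrt{mb}+b)\}$.

\emph{Step 2: the term $\min\{m,\sqrt{mp}\}$.} For bounded $p$ this follows from
Step~1, so let $p$ be large. Put $d=\lfloor p/2\rfloor$, $s=\min\{m,d\}$ and
$\theta=\sqrt{s/m}$. For a universal $C_0\ge1$, at least half of the matrices
$M\in\{-1,1\}^{d\times d}$ satisfy $\|M\|\le C_0\sqrt d$; call them admissible. For
an admissible $M$ with rows $M_j$, take
\[
 \zeta_j=\sqrt{c_0}\,\bigl(e_j,\ M_j/\sqrt d\bigr)\quad(j\le d),\qquad c_0=1/(1+C_0^2),
\]
with a zero appended if $p$ is odd. These vectors satisfy the conditions above.

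Let $S=Y_1^TY_2$, where $Y_1$ and $Y_2$ are the first two blocks of $d$ columns of
$Y$. The covariance is at most $2I$, and its cross block is $c_0\theta M/\sqrt d$.
Under the Gaussian law, therefore,
\[
 \mu:=\E\langle S,M\rangle=c_0m\theta d^{3/2},\qquad
 \operatorname{Var}\langle S,M\rangle\le4md^2,\qquad
 \E\|S\|_F^2\le5md^2+m^2\theta^2d\le6md^2 .
\]
Here $\mu^2/(md^2)=c_0^2sd$ is large. By the inequalities of Chebyshev and Markov,
the event
\[
 \mathcal E_M=\{\langle S,M\rangle\ge\mu/2,\ \|S\|_F^2\le24md^2\}
\]
has Gaussian probability at least $1/2$. Its probability under the mechanism is at
least $1/4$, so $Q_0(\mathcal E_M)\ge e^{-d\alpha_\theta}/4$.

On the other hand, by Hoeffding's inequality a fixed $Y$ lies in $\mathcal E_M$ for
at most a fraction $\exp\{-c_0^2sd/192\}$ of all sign matrices. Averaging over
admissible $M$ gives $e^{-d\alpha_\theta}/4\le2\exp\{-c_0^2sd/192\}$. Hence
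$\alpha_\theta\ge cs$. Since $s/\theta=\sqrt{ms}$, inequality~\eqref{eq:reduce}
gives $\alpha\ge c\min\{1,\ell\min\{m,\sqrt{mp}\}\}$.

\emph{Step 3: the term $\ln p$.} By Step~2, we may assume that $p$ is large and
$m\le(\ln p)/8$. Take $\theta=1$ and $\zeta_j=\sigma_je_j$, with $\sigma$ uniform
on $\{0,1\}^p$. Define $x$ by $\Pp(\chi_m^2>x)=1/(10p)$. Then $x\ge\ln p$, since
$\Pp(\chi_1^2>\ln p)\ge1/p$. Put $J=\{j:\|Ye_j\|^2>x\}$.

Under the Gaussian law the columns are independent. By~\eqref{eq:LR}, an index
with $\sigma_j=1$ lies in $J$ with probability at least
$2^{-m/2}e^{x/4}/(10p)\ge p^{-13/16}/10$. With probability at least $0.9$, no index
with $\sigma_j=0$ lies in $J$. For large $p$, the event
\[
 \{|J|\ge p^{1/8}\text{ and }\sigma_j=1\text{ for all }j\in J\}
\]
thus has Gaussian probability at least $0.8$. Its probability under the mechanism
is at least $1/2$.

Now condition on the output $Y$ of the mechanism, which determines $J$. Two values
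of $\sigma$ that differ in one coordinate have posterior probabilities within a
factor $e^{\alpha_1}$. So the posterior probability that $\sigma_j=1$ for all
$j\in J$ is at most $(1+e^{-\alpha_1})^{-|J|}$. It follows that
$(1+e^{-\alpha_1})^{p^{1/8}}\le2$, and hence $\alpha_1\ge(\ln p)/8$.
By~\eqref{eq:reduce}, $\alpha\ge c\min\{1,\ell\ln p\}$.

The largest of the three bounds is at least $c\min\{1,\ell\,\Gamma\}$.\qed

\begin{remark}\label{rem:trunc}
A mechanism that only discards mass at most $\beta$ and renormalizes satisfies
$Q_X\le P_{\Sigma_X}/(1-\beta)$. Take $\theta=1$, $\zeta_1=e_1$ and the event
$\|Ye_1\|^2>2m$. For large $m$ it has probability at least $1/4$ for this database.
By Chernoff's bound it has probability at most $2(2/e)^{m/2}$ under $Q_0$. Every
such mechanism therefore has $\alpha\ge c\ell m$ on $\Sset_n(R,\kappa)$, under the
hypotheses of the lower bound.
\end{remark}

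\section{Proof of Proposition~\ref{prop:dist}}\label{app:dist}
Write $\Sigma=\Sigma_X$ and $\Lambda=\ln(f_\Sigma/f_{\Sigma_1})$. Let $1+\gamma_j$
be the eigenvalues of $\Sigma_1^{-1}\Sigma$, so that $\sum_j\gamma_j^2\le F^2$. Under
$P_\Sigma$, the variable $\Lambda$ is distributed as
\[
 \tfrac12\sum_j\bigl[\gamma_j\chi^2_{m,j}-m\ln(1+\gamma_j)\bigr]
\]
with independent $\chi^2_m$ variables. Under $P_{\Sigma_1}$, the variable $-\Lambda$
has the same form, with $\gamma_j$ replaced by $-\gamma_j/(1+\gamma_j)$. Both means
are at most $CmF^2$. For $a=C(F\sqrt{mb}+Fb+mF^2)$, Bernstein's inequality gives
$P_\Sigma(\Lambda>a)+P_{\Sigma_1}(\Lambda<-a)\le\beta$.

Let $g$ be $f_\Sigma$ clipped pointwise to $[e^{-a}f_{\Sigma_1},e^af_{\Sigma_1}]$.
Then $\int|g-f_\Sigma|\le\beta$, so the law $Q_X$ with density $g/\int g$ is within
$\beta$ of $P_\Sigma$. Also $\Loss(Q_X,P_{\Sigma_1})\le2a$, which gives
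$\alpha\le4a$. For the last claim, take
$F=p\Delta_{\max}/\lambda_{\min}(\Sigma_1)$.\qed

\end{document}
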